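# Does WL Expressivity Really Need Full Rank? A Short Proof for Untrained Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with frozen Gaussian weights can distinguish the same graphs as the Weisfeiler-Lehman (WL) test. For general Lipschitz activations, the existing proof first shows that a random feature matrix has full rank, using truncation and matrix concentration. We show that this step can be skipped. It is enough to keep each *pair* of WL colors apart, and one variance inequality bounds the chance that a single neuron does so. The resulting proof is self-contained and takes about a page. It also lowers the sufficient width from order $\frac{k}{\lambda_0}\log\frac{k}{\lambda_0}\log\frac{k}{\delta}$ to order $\frac{k}{\lambda_0}\log\frac{k}{\delta}$, where $k$ counts WL colors, $\lambda_0$ is a smallest kernel eigenvalue, and $\delta$ is the failure probability. Both bounds require $\lambda_0>0$. We show separately that this can fail for ReLU, and we give conditions under which it holds.

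## 1 Introduction

Message passing GNNs are a standard model for learning on graphs. Their ability to tell graphs apart is bounded by the 1-WL test, and suitable weights attain the bound [12, 16]. It is natural to ask whether random weights attain it too, and at what width.

The main theorem of [3] answers this for a sum-aggregation layer with a Lipschitz activation: width $\Omega\big(\frac{k}{\lambda_0}\log\frac{k}{\lambda_0}\log\frac{k}{\delta}\big)$ suffices with probability $1-\delta$. The proof makes the lifted node features linearly independent. It truncates the random features, applies the matrix Chernoff inequality, bounds the truncation error by Gaussian concentration, and transfers the estimate by eigenvalue perturbation. It then deduces injectivity over all multisets and invokes a theorem of [16].

However, a run of the WL test meets only $k$ colors, so only $k^2$ collisions need to be excluded. Each is excluded as soon as one scalar Lipschitz function of one neuron's weights is nonzero. Our contributions follow from this observation:

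- **A Short Proof.** We prove the theorem from one variance inequality, whose proof we include, and a union bound. No rank argument, truncation, or tail bound is needed.
- **A Smaller Width.** The factor $\log(k/\lambda_0)$ disappears, the constant is explicit, and the embeddings need not have unit norm.
- **The Role of $\lambda_0$.** It is asserted in [3] that a non-polynomial activation makes $\lambda_0$ positive. We give a counterexample and correct sufficient conditions. The proof of the theorem does not use this part.

## 2 Related Work

**Expressivity of GNNs.** Morris et al. [12] simulate WL by maintaining linearly independent features. Xu et al. [16] mark a node's own color with an irrational coefficient, a device we reuse. For analytic non-polynomial activations, width one suffices [2], and Bravo et al. [6] give a short proof. That proof relies on analytic functions having isolated zeros, so it does not cover Lipschitz activations. Treating WL simulation as hashing, with a union bound over collisions, appears in Aamand et al. [1] for specially constructed ReLU networks. Davidson and Dym [9] study pairwise separation in expectation. We apply the collision viewpoint to the Gaussian layer of [3].

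**Rank of Random Features.** Matrix Chernoff bounds are the usual route from a kernel eigenvalue to a finite width [13, 3]. Closest to our argument, Becchetti et al. [5] avoid them by bounding the probability that one neuron violates a fixed linear relation. Their bound comes from hyperplane arrangements, and it needs a positively homogeneous activation and inputs separated in angle. Here the activation is any Lipschitz function, and identical initial features make all inputs to the second layer parallel. We bound the same probability through the Gaussian Poincaré inequality. Applying a Poincaré inequality to a function that is constant on a large set is a classical idea; see [11].

## 3 Preliminaries

Let $G,G'$ be finite undirected graphs. Let $V$ be the node set of their disjoint union, and let $\mathcal N(v)$ be the set of neighbors of $v$. Each node has a feature vector $\boldsymbol x_v$. In [3] these are all equal, which Section 4 does not require. Throughout, $\boldsymbol g$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean or operator norm.

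**Graph Neural Networks.** The network of [3] starts from $\boldsymbol h_v^{(0)}=\boldsymbol x_v$ and computes, for $\ell=1,\dots,T$,

$$\boldsymbol a_v^{(\ell)}=\frac1{\sqrt m}\,\phi\big(\boldsymbol W^{(\ell)}\boldsymbol h_v^{(\ell-1)}\big),\qquad \boldsymbol h_v^{(\ell)}=(1+\epsilon)\,\boldsymbol a_v^{(\ell)}+\sum_{u\in\mathcal N(v)}\boldsymbol a_u^{(\ell)}. \tag{1}$$

The activation $\phi$ is $L$-Lipschitz and acts entrywise. The matrices $\boldsymbol W^{(\ell)}$ are independent, each with $m$ rows and i.i.d. centered Gaussian entries of variance $\sigma_\ell^2>0$. As in [3], the embedding of a graph is the multiset of its final node embeddings.

**Weisfeiler-Lehman Test.** The test starts from $c_v^{(0)}=\boldsymbol x_v$ and runs for $T$ rounds:

$$c_v^{(\ell)}=\big(c_v^{(\ell-1)},\{\!\{c_u^{(\ell-1)}:u\in\mathcal N(v)\}\!\}\big). \tag{2}$$

It distinguishes $G$ and $G'$ if their color multisets differ in some round, or equivalently in round $T$. Let $k$ be the total number of colors, that is, of rooted subtrees, met during the run. We use only that $T\le k$ and that each round has at most $k$ colors. If the test stops at the first round that splits no class, the number of final colors also has these properties and may serve as $k$.

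**Parameters for Expressivity Analysis.** For a matrix $\boldsymbol H$, define

$$\lambda(\boldsymbol H)=\lambda_{\min}\big(\mathbb E[\phi(\boldsymbol H\boldsymbol g)\phi(\boldsymbol H\boldsymbol g)^\top]\big),\qquad \kappa(\boldsymbol H)=1+\frac{2L^2\|\boldsymbol H\|^2}{\lambda(\boldsymbol H)},$$

with $\kappa(\boldsymbol H)=\infty$ if $\lambda(\boldsymbol H)=0$. Let $\boldsymbol H_\ell$ have as rows the distinct vectors among $\sigma_\ell\boldsymbol h_v^{(\ell-1)}$, $v\in V$. Then $\lambda(\boldsymbol H_\ell)$ is the eigenvalue defined in [3, Proposition 2], for the inputs of layer $\ell$. Put

$$\lambda_0=\min_{\ell\le T}\lambda(\boldsymbol H_\ell),\qquad \kappa=\max_{\ell\le T}\kappa(\boldsymbol H_\ell),$$

and let $R$ be the largest norm of a row of any $\boldsymbol H_\ell$. The analysis in [3, Appendix C.2] assumes unit inputs and unit variance, so it treats the case $R=1$.

## 4 Training-Free Expressivity without Linear Independence

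In this section, we first express a collision of two colors as a linear relation. We then show that a random neuron violates any fixed relation with a definite probability. Appendices A and B contain the complete proofs.

### 4.1 Coefficient Vectors from Linear Message Passing

Fix a layer $\ell$. Let $\boldsymbol e_c$ denote the standard basis vectors indexed by the colors of round $\ell-1$, and define

$$\boldsymbol b_v=(1+\epsilon)\,\boldsymbol e_{c_v^{(\ell-1)}}+\sum_{u\in\mathcal N(v)}\boldsymbol e_{c_u^{(\ell-1)}}. \tag{3}$$

This vector lists the weight that each color receives in the update (1).

**Proposition 1.** *If $\epsilon\notin\mathbb Z$ and $c_u^{(\ell)}\ne c_v^{(\ell)}$, then $\boldsymbol b_u\neq\boldsymbol b_v$.*

### 4.2 Separation via a Single Neuron

A Lipschitz function of a Gaussian vector that is usually zero must have a small second moment. The kernel eigenvalue bounds that moment from below, which gives the following estimate.

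**Proposition 2.** *For every matrix $\boldsymbol H$ and every vector $\boldsymbol b\ne\boldsymbol 0$,*

$$\mathbb P\big(\boldsymbol b^\top\phi(\boldsymbol H\boldsymbol g)\ne0\big)\ \ge\ 1/\kappa(\boldsymbol H).$$

### 4.3 WL Expressivity via Pairwise Separation

A layer has $m$ independent neurons, so it has $m$ independent chances to separate each pair of colors.

**Theorem 1.** *Let $\phi$ be $L$-Lipschitz, $\epsilon\notin\mathbb Z$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over the weights, the following holds. If $\lambda_0>0$ and*

$$m\ \ge\ 9\,\big(|\phi(0)|+LR\big)^2\,\frac{k}{\lambda_0}\log\frac k\delta, \tag{4}$$

*or more generally if*

$$m\ \ge\ \kappa\log(k^3/\delta), \tag{5}$$

*then for all $\ell\le T$ and $u,v\in V$,*

$$\boldsymbol h_u^{(\ell)}=\boldsymbol h_v^{(\ell)}\iff c_u^{(\ell)}=c_v^{(\ell)}.$$

*In particular, the embeddings of $G$ and $G'$ then differ exactly when the 1-WL test distinguishes the graphs.*

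**Remark 1.** This contains Theorem 1 of [3]. The network and the conclusion are the same, and the hypotheses on $\phi$ and $\epsilon$ are weaker. At $R=1$, condition (4) is the width condition of [3] without the factor $\log(k/\lambda_0)$, which in an $\Omega$-bound is understood to be at least a positive constant.

**Remark 2.** Our statement makes two points explicit that are implicit in [3].

First, $\lambda_0$ is defined from hidden embeddings, so it depends on the weights. This is why the width condition appears inside the probability. If the condition always holds, the network succeeds with probability at least $1-\delta$. If it holds with probability $1-\eta$, the network succeeds with probability at least $1-\delta-\eta$.

Second, the constant must depend on $R$. Take ReLU, $T=1$, and identical features, and compare one edge with two isolated nodes. Then $\lambda_0=R^2/2$ can be arbitrarily large, yet all embeddings vanish with probability $2^{-m}$.

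## 5 Activation Choice: When Is $\lambda_0$ Positive?

Non-polynomiality plays no part in Theorem 1. In [3] it is used only to claim $\lambda_0>0$, so that the width bound is finite. We now examine that claim, with proofs in Appendix C.

### 5.1 An Obstruction for ReLU

**Proposition 3.** *Let $\phi$ be ReLU, let $\epsilon>0$, and let all nodes have the same nonzero feature. There are two 12-node graphs that 1-WL distinguishes but that receive equal embeddings under (1), for every width, depth, and choice of weights. For these graphs, $\lambda(\boldsymbol H_1)>0$ and $\lambda(\boldsymbol H_2)=0$.*

Hence positivity of $\lambda_0$ does not follow from the hypotheses of [3]. Moreover, the theorem would be false if $\lambda_0$ referred only to the input layer.

### 5.2 Sufficient Conditions for Positivity

**Proposition 4.** *Let $\phi$ be Lipschitz and let $\boldsymbol H$ have nonzero rows. Then $\lambda(\boldsymbol H)>0$ in each of the following cases:*

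- *(a) $\phi$ is not a polynomial, and no two rows are parallel.*
- *(b) $\phi$ has one-sided derivatives at $0$ and is not of the form $\alpha+\beta s+\gamma|s|$, and no two rows are equal or opposite.*

Part (a) recovers [3, Lemma 5] except for antipodal inputs, where that lemma fails for odd $\phi$. Part (b) allows the parallel inputs that arise in (1). It covers tanh, sigmoid, GELU, ELU, hard tanh, and ReLU6. For these activations, wide networks do meet the width condition.

**Proposition 5.** *Let $\phi$ be as in Proposition 4(b), let $\epsilon$ be irrational, and let all nodes have the same nonzero feature. Fix the graphs, $T$, and the $\sigma_\ell$. As $m\to\infty$, the quantities $\lambda_0$, $R$, and $\kappa$ converge in probability to finite positive constants. In particular, (4) holds with probability tending to one.*

## 6 Conclusion

The expressivity theorem of [3] follows from a bound for one neuron and a union bound over pairs of colors. This argument removes the random matrix analysis and saves a logarithmic factor in the width. Like the original theorem, it concerns exact equality of embeddings. It does not bound the smallest singular value of the feature matrix, for which matrix concentration remains useful.

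## A Useful Mathematical Results

The next lemma is a form of the Gaussian Poincaré inequality. We prove it by the rotation argument of Maurey and Pisier [15]. We use two textbook facts: a Lipschitz function on $\mathbb R^d$ is differentiable almost everywhere, and a Lipschitz function on an interval is the integral of its derivative.

**Lemma 1.** *If $f:\mathbb R^d\to\mathbb R$ is $K$-Lipschitz and $p=\mathbb P(f(\boldsymbol g)\ne0)$, then $\operatorname{Var}f(\boldsymbol g)\le 2K^2p$.*

*Proof.* Let $\boldsymbol g'$ be an independent copy of $\boldsymbol g$, and put $\boldsymbol g_\theta=\boldsymbol g\cos\theta+\boldsymbol g'\sin\theta$. For each $\theta$, the position $\boldsymbol g_\theta$ and the velocity $\dot{\boldsymbol g}_\theta$ are independent standard Gaussian vectors. By Fubini's theorem, almost surely $f$ is differentiable at $\boldsymbol g_\theta$ for almost every $\theta$. The zeros of $\theta\mapsto f(\boldsymbol g_\theta)$ at which the derivative is nonzero are isolated, hence countable. Therefore, almost surely,

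$$f(\boldsymbol g')-f(\boldsymbol g)=\int_0^{\pi/2}\langle\nabla f(\boldsymbol g_\theta),\dot{\boldsymbol g}_\theta\rangle\,\mathbf 1\{f(\boldsymbol g_\theta)\ne0\}\,d\theta .$$

By independence and $\|\nabla f\|\le K$, the integrand has second moment at most $K^2p$. Cauchy–Schwarz now gives

$$2\operatorname{Var}f(\boldsymbol g)=\mathbb E\big(f(\boldsymbol g')-f(\boldsymbol g)\big)^2\le(\pi/2)^2K^2p\le4K^2p.\qquad\square$$

## B Proofs for Section 4

### B.1 Coefficient Vectors

*Proof of Proposition 1.* The vector $\boldsymbol b_v$ has exactly one non-integer coordinate, and its index is $c_v^{(\ell-1)}$. Subtracting $1+\epsilon$ from that coordinate leaves the number of neighbors of each color. Hence $\boldsymbol b_v$ determines $c_v^{(\ell)}$. $\square$

### B.2 A Single Neuron

*Proof of Proposition 2.* We may assume $\|\boldsymbol b\|=1$ and $\lambda:=\lambda(\boldsymbol H)>0$. The function $f(\boldsymbol g)=\boldsymbol b^\top\phi(\boldsymbol H\boldsymbol g)$ is $L\|\boldsymbol H\|$-Lipschitz, and $\mathbb Ef^2\ge\lambda$. Let $p=\mathbb P(f\ne0)$. Cauchy–Schwarz gives $(\mathbb Ef)^2\le p\,\mathbb Ef^2$. With Lemma 1,

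$$(1-p)\lambda\ \le\ (1-p)\,\mathbb Ef^2\ \le\ \operatorname{Var}f\ \le\ 2L^2\|\boldsymbol H\|^2p .$$

This rearranges to $p\ge1/\kappa(\boldsymbol H)$. $\square$

### B.3 WL Expressivity

*Proof of Theorem 1.* By induction from (1) and (2), nodes of equal color have equal embeddings, whatever the weights. Call a layer *faithful* if nodes of different colors have different embeddings there. Layer $0$ is faithful.

Fix $\ell\ge1$ and condition on the weights of the earlier layers, which determine $\boldsymbol H_\ell$. Suppose these weights make layer $\ell-1$ faithful and satisfy $m\ge\kappa(\boldsymbol H_\ell)\log(k^3/\delta)$. The rows of $\boldsymbol H_\ell$ are then indexed by the colors of round $\ell-1$. Write the rows of $\boldsymbol W^{(\ell)}$ as $\sigma_\ell\boldsymbol g_1,\dots,\sigma_\ell\boldsymbol g_m$. By (1) and (3),

$$\big(\boldsymbol h_u^{(\ell)}-\boldsymbol h_v^{(\ell)}\big)_r=\frac1{\sqrt m}\,(\boldsymbol b_u-\boldsymbol b_v)^\top\phi(\boldsymbol H_\ell\,\boldsymbol g_r),\qquad r=1,\dots,m. \tag{6}$$

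The $\boldsymbol g_r$ are independent standard Gaussian vectors. By Propositions 1 and 2, two different colors of round $\ell$ receive the same embedding with conditional probability at most

$$\big(1-1/\kappa(\boldsymbol H_\ell)\big)^m\le e^{-m/\kappa(\boldsymbol H_\ell)}\le\delta/k^3 .$$

There are at most $k^2$ pairs of colors. So the probability that (5) holds and $\ell$ is the first unfaithful layer is at most $\delta/k$. Summing over the $T\le k$ layers, the probability that (5) holds and some layer is unfaithful is at most $\delta$.

When layer $T$ is faithful, its embeddings and colors correspond bijectively across both graphs. The two embedding multisets then agree exactly when the two color multisets do.

It remains to check that (4) implies (5). Put $C=(|\phi(0)|+LR)^2$. Each $\boldsymbol H_\ell$ has at most $k$ rows, so $\|\boldsymbol H_\ell\|^2\le kR^2$. For any row $\boldsymbol h$, we also have $\lambda_0\le\mathbb E\,\phi(\langle\boldsymbol h,\boldsymbol g\rangle)^2\le C$. Thus $\kappa\le3Ck/\lambda_0$, while $\log(k^3/\delta)\le3\log(k/\delta)$. $\square$

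## C Proofs for Section 5

### C.1 The ReLU Obstruction

Networks without an activation compute only walk statistics [4]. With identical features, the same happens to (1) under ReLU.

*Proof of Proposition 3.* Let $\boldsymbol A$ be the adjacency matrix and put $\boldsymbol s^{(\ell)}=((1+\epsilon)\boldsymbol I+\boldsymbol A)^\ell\boldsymbol 1$, a vector with positive entries. Let $\boldsymbol z^{(0)}$ be the common feature, and put $\boldsymbol z^{(\ell)}=m^{-1/2}\phi(\boldsymbol W^{(\ell)}\boldsymbol z^{(\ell-1)})$. Positive homogeneity and induction give $\boldsymbol h_v^{(\ell)}=s_v^{(\ell)}\boldsymbol z^{(\ell)}$, where $\boldsymbol z^{(\ell)}$ does not depend on the graph.

Define two bipartite graphs with parts $\{1,\dots,8\}$ and $\{9,\dots,12\}$:

| | $\mathcal N(9)$ | $\mathcal N(10)$ | $\mathcal N(11)$ | $\mathcal N(12)$ |
|---|---|---|---|---|
| $G$ | 1, 3, 4, 7 | 2, 5, 6, 8 | 3, 4, 7, 8 | 5, 6, 7, 8 |
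| $G'$ | 1, 2, 7, 8 | 3, 4, 5, 6 | 3, 4, 7, 8 | 5, 6, 7, 8 |

Only $G'$ has a node adjacent to two leaves, so WL distinguishes the graphs in two rounds.

Consider a vector that takes values $y_1,\dots,y_5$ on the groups $\{1,2\}$, $\{3,4,5,6\}$, $\{7,8\}$, $\{9,10\}$, $\{11,12\}$, with $y_1+y_3=2y_2$. In both graphs, $\boldsymbol A$ maps it to the vector with group values

$$(y_4,\ \ y_4+y_5,\ \ y_4+2y_5,\ \ 4y_2,\ \ 2y_2+2y_3),$$

which satisfies the same constraint. Since $\boldsymbol 1$ is such a vector, the graphs have the same $\boldsymbol s^{(\ell)}$ for every $\ell$, and hence the same embeddings.

Finally, $\lambda(\boldsymbol H_1)=\sigma_1^2\|\boldsymbol z^{(0)}\|^2/2>0$. The matrix $\boldsymbol H_2$ is either a single zero row or consists of four positive multiples of one vector. In both cases $\lambda(\boldsymbol H_2)=0$. $\square$

### C.2 Positivity of the Kernel

Part (a) is the standard differencing argument for ridge functions [14, 7]. Part (b) uses the standard Fourier treatment of difference equations; see [10].

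*Proof of Proposition 4.* Let $\boldsymbol h_1,\dots,\boldsymbol h_n$ be the rows and suppose $\lambda(\boldsymbol H)=0$. By continuity, some $\boldsymbol b\ne\boldsymbol 0$ satisfies

$$\sum_j b_j\,\phi(\langle\boldsymbol h_j,\boldsymbol w\rangle)=0\quad\text{for all }\boldsymbol w. \tag{7}$$

(a) Say $b_1\neq0$. For each $j\ge2$, choose $\boldsymbol y_j$ with $\langle\boldsymbol h_j,\boldsymbol y_j\rangle=0$ and $\langle\boldsymbol h_1,\boldsymbol y_j\rangle=1$. Taking a difference in $\boldsymbol w$ with step $t\boldsymbol y_j$ removes the $j$-th term of (7). On the first term it replaces $\phi$ by $\Delta_t\phi=\phi(\cdot+t)-\phi$. Doing this for all $j\ge2$ gives $\Delta_t^{n-1}\phi=0$ for every $t$.

Every mollification of $\phi$ therefore has vanishing $(n-1)$-th derivative. So $\phi$ is a pointwise limit of polynomials of bounded degree, and is itself a polynomial. This is a contradiction.

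(b) Choose $\boldsymbol y$ so that the numbers $t_j=|\langle\boldsymbol h_j,\boldsymbol y\rangle|$ are positive and distinct. This excludes only finitely many hyperplanes. Let $\chi$ be the even part or the odd part of $\phi-\phi(0)$. Evaluating (7) at $\boldsymbol 0$ and $\pm s\boldsymbol y$ gives $\sum_jb_j'\chi(t_js)=0$ for all $s$, where $b_j'=\pm b_j$.

The function $\psi(u)=e^{-u}\chi(e^u)$ is bounded and continuous, has a limit at $-\infty$, and satisfies

$$\sum_j b_j't_j\,\psi(u+\log t_j)=0 .$$

Its distributional Fourier transform is thus supported on the real zeros of the nonzero entire function $\sum_jb_j't_je^{i\xi\log t_j}$. There are finitely many such zeros in each bounded interval.

Let $\rho$ be a Schwartz function with compactly supported Fourier transform. Then $\psi*\rho$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It has a limit at $-\infty$, so it is constant. Letting $\rho$ run through an approximate identity shows that $\psi$ is constant.

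Hence both choices of $\chi$ are linear on $(0,\infty)$, and $\phi(s)=\alpha+\beta s+\gamma|s|$. This is a contradiction. $\square$

### C.3 Wide Networks

We use the usual convergence of a wide network's Gram matrices to a deterministic recursion; see [8].

*Proof of Proposition 5.* Let $\boldsymbol\Gamma_\ell$ be the Gram matrix of the layer-$\ell$ embeddings, with one index per color. Let $\boldsymbol B_\ell$ have the rows (3), one per color of round $\ell$. For a centered Gaussian vector $\boldsymbol z$ with covariance $\sigma_\ell^2\boldsymbol\Gamma$, put $\boldsymbol K_\ell(\boldsymbol\Gamma)=\mathbb E[\phi(\boldsymbol z)\phi(\boldsymbol z)^\top]$. This is continuous in $\boldsymbol\Gamma$.

Given the earlier layers, $\boldsymbol\Gamma_\ell$ is an average of $m$ independent copies of $\boldsymbol B_\ell\phi(\boldsymbol z)\phi(\boldsymbol z)^\top\boldsymbol B_\ell^\top$, with $\boldsymbol\Gamma=\boldsymbol\Gamma_{\ell-1}$. The entries have variances that are locally bounded in $\boldsymbol\Gamma_{\ell-1}$. By Chebyshev's inequality and induction, $\boldsymbol\Gamma_\ell$ converges in probability to

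$$\boldsymbol\Gamma_\ell^*=\boldsymbol B_\ell\,\boldsymbol K_\ell(\boldsymbol\Gamma_{\ell-1}^*)\,\boldsymbol B_\ell^\top,\qquad\boldsymbol\Gamma_0^*=\boldsymbol\Gamma_0 .$$

Call a family of vectors, or its Gram matrix, *separated* if the vectors are nonzero and no two are equal or opposite. The rows of $\boldsymbol B_\ell$ are distinct by Proposition 1. Their coordinate sums lie in $\epsilon+\mathbb Z$ and $\epsilon$ is irrational, so they are separated.

The matrix $\boldsymbol\Gamma_0^*$ is separated. If $\boldsymbol\Gamma_{\ell-1}^*$ is separated, then $\boldsymbol K_\ell(\boldsymbol\Gamma_{\ell-1}^*)$ is positive definite by Proposition 4(b). Then $\boldsymbol\Gamma_\ell^*$ is the Gram matrix of the rows of $\boldsymbol B_\ell$ in an inner product, so it is separated too.

Being separated is an open condition. So with probability tending to one, every $\boldsymbol H_\ell$ has one row per color. On that event,

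$$\boldsymbol H_\ell\boldsymbol H_\ell^\top=\sigma_\ell^2\boldsymbol\Gamma_{\ell-1},\qquad\lambda(\boldsymbol H_\ell)=\lambda_{\min}\big(\boldsymbol K_\ell(\boldsymbol\Gamma_{\ell-1})\big).$$

By continuity, $\lambda_0$, $R$, and $\kappa$ converge in probability to finite positive limits. $\square$
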